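# Split Toll Design: Lower Bounds for the Asymmetric Traveling Salesman Problem That Are Near-Optimal on Planar Networks with Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Toriello obtained a family of lower bounds $P_t$ for the asymmetric traveling salesman problem (TSP) by restricting the dual of its dynamic programming formulation. He proved that each is solvable in polynomial time and is at least the Held-Karp bound. We strengthen this result in two ways. First, for arbitrary costs, we reduce the dependence of the running time on $t$ from $n^{O(t)}$ to $2^{O(t)}$. Second, we extend the family to bounds $Q_{t,d}\ge P_t$, solvable in polynomial time for fixed $d$ and $t=O(\log n)$. For every $\beta\ge1$ and $\varepsilon>0$, a fixed $d$ gives a bound within a factor $1+\varepsilon$ of the optimum whenever the costs are distances in a planar network in which the two directions of each edge differ in cost by a factor of at most $\beta$. On these instances, the Held-Karp bound and every $P_t$ have worst-case ratio at least $4/3$.

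**Keywords:** traveling salesman problem, approximate linear program, state space relaxation, integrality gap, planar network

## 1 Introduction

The *dynamic programming* formulation of the *traveling salesman problem* (TSP) [4, 14] is too large to solve directly, but every feasible solution of its dual certifies a lower bound. Toriello [24] interpreted these solutions as tolls and asked how much a tractable family of tolls can collect.

Let $N=\{1,\dots,n\}$, and let $c_{ij}$ be the cost of travel from $i$ to $j$, for distinct cities in $N\cup0$. Write $\mathrm{OPT}$ for the minimum cost of a tour. In state $(i,U)$, the salesman is at city $i$ and still has to visit $U\subseteq N\setminus i$. The dual *linear program* (LP) maximizes $y_{0,N}$ subject to

$$
\begin{aligned}
y_{0,N}-y_{i,N\setminus i}&\le c_{0i}, && \forall\, i\in N,\\
y_{i,U\cup j}-y_{j,U}&\le c_{ij}, && \forall\, i\in N,\ j\in N\setminus i,\ U\subseteq N\setminus\{i,j\},\\
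y_{i,\varnothing}&\le c_{i0}, && \forall\, i\in N.
\end{aligned}\tag{1}
$$

Its value is $\mathrm{OPT}$. We call a solution of (1) *feasible for $c$*.

For an integer $0\le t\le(n-1)/2$, let $\mathcal Y_t$ be the space of vectors with $y_{0,N}$ arbitrary and

$$
y_{i,U}=\pi_{i,\varnothing}+\sum_{k\in U}\pi_{i,k}
+\sum_{\substack{W\subseteq U\\|W|\ge n-t}}\lambda_{i,W}
+\sum_{\substack{W\subseteq N\setminus(U\cup i)\\|W|\ge n-t}}\mu_{i,W}.\tag{2}
$$

Let $P_t$ be the value of (1) restricted to $\mathcal Y_t$, and let $\mathrm{HK}$ be the *Held-Karp bound*, the value of the subtour relaxation. The main results of [24], Theorems 15 and 18, state that separation for $P_t$ takes $O(n^{t+2}+n^3)$ operations for fixed $t$, and that $P_0\ge\mathrm{HK}$. Toriello later proved that $P_0=\mathrm{HK}$ for all costs [25].

The known guarantees for this family are thus those of the Held-Karp bound. For asymmetric metrics, the worst-case ratio $\mathrm{OPT}/\mathrm{HK}$ is at least 2 [8]. It was shown to be bounded first for planar and bounded-genus digraphs [19] and then in general [23]. Recent work reduces the upper bound to about $12.26$ [12, 27]. The ratio is at least $4/3$ even on undirected planar graphs [26]. Adding comb inequalities of bounded size leaves a gap even for random points in the plane [20].

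Our aim is to improve both the running time and the guarantee. There are two contributions.

i) For arbitrary costs, we compute $P_t$ in time $2^{O(t)}$ times a polynomial whose degree does not depend on $t$. We also define toll bounds $Q_{t,d}\ge P_t$ with the same dependence on $t$. They are polynomial for fixed $d$ and $t=O(\log n)$, and exact for $d=n$ (Theorem 2).

ii) On planar networks whose asymmetry is at most a fixed $\beta$, we prove that the worst-case ratio $\mathrm{OPT}/Q_{t,d}$ tends to 1 as $d$ grows, uniformly in $n$ (Theorem 8). The cities may be any subset of the network's vertices. No choice of $t$ gives $P_t$ this guarantee (Proposition 5).

Bounded asymmetry has been studied as a model of road networks [18]. Symmetrizing the costs and applying Klein's approximation scheme [16] loses a factor of $(1+\beta)/2$. We know of no earlier polynomial-size linear relaxation with ratio $1+\varepsilon$ on these asymmetric instances. We do not improve the ratio for general metrics, or for planar digraphs with unbounded asymmetry.

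Our family combines state space relaxations [9] by dividing the costs among them. This form of Lagrangian decomposition is called cost partitioning in automated planning [21]. Its primal constraints are related to Carr's relaxation for inequalities with a bounded backbone [6] and to the local cuts of [3]. We credit the tools of the analysis where they are used.

Section 2 defines the family and shows how to solve it. Section 3 proves the planar guarantee, and Section 4 lists open questions. We identify an element with its singleton, and write $c(x)$ for the cost of a vector $x$. All random objects take finitely many values. A *circulation* is a non-negative vector on arcs that conserves flow at every vertex. It *connects* a set of vertices if they lie in one component of its undirected support.

## 2 Split Tolls

Suppose that several operators share the right to charge the salesman. Each receives a share of every travel cost and keeps track of only a few cities.

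**Definition 1.** For $S\subseteq N$, a vector $y$ is *$S$-local* if $y_{i,U}=y_{i,U\cap S}$ for all $i\in N$ and $U\subseteq N\setminus i$. Let $Q_{t,d}$ be the value of

$$
\begin{aligned}
\max\ \ & y^0_{0,N}+\sum_{|S|\le d}y^S_{0,N}\\
\text{s.t. }\ & y^0\in\mathcal Y_t\text{ is feasible for }c-\sum_{|S|\le d}c^S,\\
& y^S\text{ is $S$-local and feasible for }c^S,\quad\forall\, S\subseteq N,\ |S|\le d.
\end{aligned}\tag{3}
$$

The shares $c^S$ are variables of unrestricted sign.

For $d\ge2$, the total toll includes terms that depend on pairs of remaining cities. Separating (1) over such terms is NP-hard [24, Lemma 17]. Formulation (3) avoids that problem because the shares certify feasibility.

**Theorem 2.** *For all rational costs, all $0\le t\le(n-1)/2$ and all $d\ge0$,*

$$
\mathrm{HK}\le P_t=Q_{t,0}\le Q_{t,d}\le Q_{t,n}=\mathrm{OPT}.
$$

*The bound $Q_{t,d}$ is computable in time $2^{O(t)}n^{O(d+1)}$ times a polynomial in the encoding length of $c$. In particular, $P_t$ is the value of an LP with $n^2+1$ variables whose separation problem takes $2^{O(t)}n^3\log n$ arithmetic operations.*

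### 2.1 Eliminating the Higher-Order Variables

Before proving the theorem, we project out $\lambda$ and $\mu$. Write $\pi(i,U)=\pi_{i,\varnothing}+\sum_{k\in U}\pi_{i,k}$, and write $c(i_1,\dots,i_r)$ for the cost of a path.

**Lemma 3.** *A pair $(y_{0,N},\pi)$ extends through (2) to a vector feasible for $c$ if and only if*

$$
y_{0,N}-\pi(j,N\setminus\{i_1,\dots,i_t,j\})\le c(0,i_1,\dots,i_t,j),\tag{4a}
$$

$$
\pi(j,\{i_1,\dots,i_t\})\le c(j,i_1,\dots,i_t,0)\tag{4b}
$$

*for all distinct $i_1,\dots,i_t,j\in N$, and*

$$
\pi(i,U\cup j)-\pi(j,U)\le c_{ij}\tag{4c}
$$

*for all distinct $i,j\in N$ and $U\subseteq N\setminus\{i,j\}$ with $t\le|U|\le n-t-2$.*

*Proof.* Call a state $(i,U)$ with $i\in N$ *early* if $|U|\ge n-t$, and *late* if $|U|<t$. On all other such states, (2) equals $\pi(i,U)$. Necessity follows by summing (1) along paths.

The $\lambda$ variables affect only early states, and the $\mu$ variables only late ones. Both systems are triangular with respect to inclusion, so they can produce any values on those states. Give an early state the value $y_{0,N}$ minus the least cost of reaching it from $(0,N)$. Give a late state the least cost of finishing the tour from it.

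The shortest path inequalities give (1) for transitions that enter an early state or leave a late state. Constraints (4a) cover the transitions into the layer $|U|=n-t-1$, and (4b) cover those out of the layer $|U|=t$. The remaining transitions are (4c). □

*Proof of Theorem 2.* For any solution of (3), the vector $y^0+\sum_Sy^S$ is feasible for $c$, so $Q_{t,d}\le\mathrm{OPT}$. Taking $c^N=c$ gives equality for $d=n$. Setting additional variables to zero gives $P_t\le Q_{t,d}\le Q_{t,d+1}$. Every $\varnothing$-local vector lies in $\mathcal Y_t$, so $Q_{t,0}=P_t$. Finally, $P_t\ge P_0\ge\mathrm{HK}$ by [24].

We next separate (4). For (4c), fix $i,j$ and sort the numbers $\pi_{i,k}-\pi_{j,k}$. A most violated constraint corresponds to a prefix of permitted length. This takes $O(n^3\log n)$ operations in total.

For (4a) and (4b), fix $j$. We need a path between $0$ and $j$, in the appropriate direction, through exactly $t$ distinct cities of $N\setminus j$. It must minimize the travel cost minus $\sum_r\pi_{j,i_r}$. We use color-coding [1]. One can construct, in time $2^{O(t)}n\log n$, a family of $2^{O(t)}\log n$ colorings with $t$ colors such that every $t$-set receives distinct colors in one of them. For each coloring, a recursion indexed by the last city and the set of colors used finds the best path with distinct colors in $O(2^tn^2)$ operations. The recursion is valid for weights of either sign. Summing over $j$ gives the stated separation time.

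Apply this to the first constraint of (3), with $c-\sum_Sc^S$ in place of $c$. Each set $S$ contributes $O(n^22^{|S|})$ further variables and distinct constraints. The equivalence of separation and optimization [11] completes the proof. □

**Remark 4.** An algorithm for $P_t$ with running time $2^{o(t)}n^{O(1)}$ on binary costs would decide in time $2^{o(k)}$ whether a digraph on a set $R$ of $k$ vertices has a Hamiltonian path. To see this, add a chain of $k+1$ dummy cities and take $t=k$. Give cost zero to the arcs of the digraph and of the chain, and to the arcs from $0$ to $R$, from $R$ to the first dummy, and from the last dummy to $0$. All other costs are 1. A Hamiltonian path gives $P_t\le\mathrm{OPT}=0$. If there is none, then (4) holds with $y_{0,N}=1/k$, with $\pi(j,U)=|U\cap R|/k$ for dummy $j$, and with $\pi(j,U)=0$ for $j\in R$.

### 2.2 The Effect of the Two Parameters

Increasing $t$ alone does not improve the worst case.

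**Proposition 5.** *Let $c\ge0$ satisfy the triangle inequality, and add at least $2t$ cities at the location of city $0$. Then $\mathrm{OPT}$ is unchanged, and $P_t$ for the enlarged instance is at most the Held-Karp bound of the original one.*

*Proof.* The first claim follows by shortcutting. Divide the new cities into sets $D_1,D_2$, each of size at least $t$, and let $y\in\mathcal Y_t$ be feasible for the enlarged instance. For an original state $(i,U)$ with $i\ne0$, put $y'_{i,U}=y_{i,U\cup D_2}$, and keep the value at the initial state.

The states $(i,U\cup D_2)$ are neither early nor late, so $y'\in\mathcal Y_0$. Summing (1) along an initial path through $D_1$, and along a final path through $D_2$, shows that $y'$ is feasible for the original instance. Its value is therefore at most $P_0=\mathrm{HK}$ [25]. □

The effect of $d$ is easiest to see in the primal.

**Lemma 6.** *If $c\ge0$, there is a vector $\xi$ on the ordered pairs of cities with $c(\xi)\le Q_{t,d}$ and the following property. For every $S\subseteq N$ with $|S|\le d$, the vector $\xi$ is the mean of a random integer circulation that connects $S\cup0$.*

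*Proof.* Fix $y^0=0$ in (3), so that the first constraint becomes $\sum_Sc^S\le c$. This LP is feasible and has value at most $Q_{t,d}$. Take an optimal dual solution, with multipliers $\xi$ for that constraint.

For each $S$, the other multipliers form a unit flow from the initial to the final state in the network whose intermediate nodes are $(i,U\cap S)$. Since $c^S_{ij}$ is unrestricted, the total flow on transitions from city $i$ to city $j$ equals $\xi_{ij}$. By flow integrality, this flow is a convex combination of integer unit flows. Each contains a path from the initial to the final state, and such a path visits all of $S$. Each therefore projects to an integer circulation connecting $S\cup0$. □

## 3 Planar Networks with Bounded Asymmetry

**Definition 7.** A *network* is a connected graph $G$ in which each edge $e$ has two opposite arcs $a,\bar a$ with costs $g_a,g_{\bar a}\ge0$. An instance is *$\beta$-planar* if its cities can be placed at vertices, not necessarily distinct, of a planar network with $g_{\bar a}\le\beta g_a$ for every arc, so that $c_{ij}$ is the directed distance from $i$ to $j$.

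This includes planar digraphs with one-way arcs, provided $\operatorname{dist}(v,u)\le\beta\operatorname{dist}(u,v)<\infty$ for all vertices: use the two distances as the costs of each edge. It also includes points in the plane under an asymmetric norm with $\|-v\|\le\beta\|v\|$: draw all segments between cities and place vertices at their intersections.

The next theorem is our main result.

**Theorem 8.** *For every $\beta\ge1$ and $\varepsilon>0$ there is an integer $d=d(\beta,\varepsilon)$ such that every $\beta$-planar instance satisfies*

$$
Q_{t,d}\le\mathrm{OPT}\le(1+\varepsilon)\,Q_{t,d}
$$

*for all $0\le t\le(n-1)/2$.*

The LP uses only $c$ and does not need to know the network. For comparison, the standard three-path examples with Held-Karp ratio tending to $4/3$ are $1$-planar [26]. By Proposition 5, every $P_t$ has worst-case ratio at least $4/3$ on this class.

The proof first passes to a subnetwork of weight $O(\mathrm{OPT})$, and then shows that its tour problem is nearly an average of problems with few cities. Asymmetry creates an obstacle between these steps. An optimal symmetric tour need use no edge more than twice, but an asymmetric one may use an arc arbitrarily often. The circulations of Lemma 6 can therefore disagree by large amounts of flow. Section 3.2 removes this obstacle.

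Throughout, $T$ is the set of vertices that carry cities, called *terminals*. The *weight* of an edge is $w_e=\min\{g_a,g_{\bar a}\}$, so $w_e\le g_a\le\beta w_e$. The notation $\operatorname{dist}$ refers to directed costs. We contract edges of weight zero and assume $|T|\ge2$, since otherwise $\mathrm{OPT}=Q_{t,d}=0$.

### 3.1 A Light Subnetwork

We adapt the strips and columns of Klein's subset spanner [16]. A path of minimum weight need not be cheap in either direction, so we first show how to repair a single walk. The argument combines shifted grids, as in [7], with the greedy charging of [2].

**Lemma 9.** *For $\eta>0$ and any walk $P$ in $G$, there is a connected subgraph $H_P\supseteq P$ of weight $O_{\beta,\eta}(w(P))$ with the following property. If a subwalk of weight $r$ has ends $u$ and $v$, in either order, then*

$$
\operatorname{dist}_{H_P}(u,v)\le\operatorname{dist}_G(u,v)+\eta r.
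$$

*Proof.* Scale so that $w(P)=1$, and parametrize $P$ by $[0,1]$. We may subdivide its edges, splitting costs proportionally, since they all belong to $H_P$.

Choose an odd $k\ge10\beta/\eta$, and $J$ such that $2^{-J}$ is at most the least edge weight. For $\alpha\in\{1,1+1/k,\dots,2-1/k\}$ and $s\in\{0,\dots,k-1\}$, consider the grid whose level-$j$ points are $\alpha(s/k+2^{-j}\mathbb Z)$, for $0\le j\le J$. Its intervals are nested. Clip them to $[0,1]$.

For each grid and each direction of travel, assign a route to every interval, from level $J$ to level $0$. The tentative route is the subwalk itself at level $J$, and otherwise the concatenation of the routes of the two halves. If it costs more than $1+1/k$ times the distance between its ends, replace it by a shortest path and add that path to $H_P$. The routes initially cost at most $\beta$ in total, and a replacement saves at least $1/k$ times the cost of the new path. Hence $w(H_P)\le1+2\beta k^3$.

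Given a subwalk of weight $r>0$, choose $j$ and $\alpha$ with $r-r/k\le\alpha2^{-j}\le r$. Since $k$ is odd, the level-$j$ points of the $k$ shifts include all multiples of $\alpha2^{-j}/k$. Some interval therefore has ends within $r/k$ and $2r/k$ of the ends of the subwalk. Using its route,

$$
\operatorname{dist}_{H_P}(u,v)\le\frac{3\beta r}{k}+\Big(1+\frac1k\Big)\Big(\operatorname{dist}_G(u,v)+\frac{3\beta r}{k}\Big)\le\operatorname{dist}_G(u,v)+\frac{10\beta r}{k}.\qquad\square
$$

**Proposition 10.** *For $0<\delta<1$ there is $L=L(\beta,\delta)$ such that the network of every $\beta$-planar instance has a connected subgraph $H$ containing $T$, with $w(H)\le L\cdot\mathrm{OPT}$ and $\operatorname{dist}_H\le(1+\delta)\operatorname{dist}_G$ between terminals.*

*Proof.* Put $\eta=\delta/(11\beta)$. Take a tree containing $T$ of weight $\ell\le\mathrm{OPT}$, and cut the sphere open along it. We obtain a disk bounded by a simple cycle of weight $2\ell$. Walks in the disk project to walks in $G$.

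*Strips.* A *chord* of a region is a path between distinct boundary vertices whose edges and inner vertices lie inside the region. Suppose the current region $R$ has a chord $C$ and a boundary path $B$ with the same ends such that $w(B)>2w(C)$. Choose such a pair with the fewest edges in $B$, and subject to that with $w(C)$ least. Remove the *strip* bounded by $B\cup C$, and repeat on the remaining region.

Each step uses an interior edge, so the process ends. It reduces the current perimeter by $w(B)-w(C)\ge(w(B)+w(C))/3$. The strips and the last region thus have total perimeter at most $8\ell$. The choice of $B$ and $C$ gives two properties.

(a) If a chord of $R$ of weight $r$ joins the ends of a proper subpath of $B$, that subpath has weight at most $2r$.

(b) If a chord of the strip of weight $r$ has both ends on $C$, the subpath of $C$ between them has weight at most $r$.

*Columns.* Consider a strip of perimeter $p$. For an inner vertex $v$ of $C$, let $\rho(v)$ be the least weight of a chord of the strip from $v$ to an inner vertex of $B$. Scan the vertices with $\rho(v)\le p$ in order of increasing $\rho$. Select $v$ unless a previously selected vertex is within weight $\eta\rho(v)$ along $C$.

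Denote the selected vertices by $v_i$, and put $\rho_i=\rho(v_i)$. Two selected vertices are more than $\eta\max\{\rho_i,\rho_j\}$ apart along $C$, so $\sum_i\rho_i\le p/\eta+p$. For each $i$, fix a chord of weight $\rho_i$ from $v_i$ to an inner vertex $s_i$ of $B$. Form two *column walks* that follow this chord and continue along $B$, one in each direction, through all vertices within weight $6\rho_i/\eta$ of $s_i$.

Let $H$ be the union of the subgraphs given by Lemma 9 for all column walks and for the boundary walks of all strips and of the last region. Start each strip's boundary walk at a common end of $B$ and $C$. These walks have total weight $O(\ell/\eta^2)$, which gives the bound on $w(H)$.

*Distances.* A shortest path between terminals splits into boundary edges, which belong to $H$, and chords of strips or of the last region. It suffices to show that, for such a chord of weight $r$, the distance between its ends in either direction is at most $11\beta\eta r$ larger in $H$ than in $G$.

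Lemma 9 gives this directly for chords of the last region and for chords heavier than their strip's perimeter. It also does so for the chords covered by (a) or (b).

A remaining chord joins inner vertices $v$ of $C$ and $s$ of $B$, and has $\rho(v)\le r\le p$. Some $v_i$ with $\rho_i\le r$ is within weight $\eta r$ of $v$ along $C$. The walk from $s$ through $v$ and $v_i$ to $s_i$ has weight at most $3r$, and its inner vertices lie inside $R$. By (a), the vertices $s$ and $s_i$ are within weight $6r$ along $B$.

If $r\le\rho_i/\eta$, put $v'=v_i$. Then $v'$ and $s$ are within weight $7r$ on a column walk. Otherwise $\rho_i<\eta r$, and we put $v'=s_i$. In both cases, $H$ contains a walk of weight at most $2\eta r$ between $v$ and $v'$, and Lemma 9 applies to $v'$ and $s$ with error at most $7\eta r$. The total error is at most $4\beta\eta r+7\eta r\le11\beta\eta r$. □

### 3.2 Height Functions

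Let $H$ be a connected plane graph. For a vector $z$ on its arcs, write $z_e=z_a+z_{\bar a}$. A *height function* for $z$ is a function $\phi$ on the faces such that

$$
\phi(\text{left of }a)-\phi(\text{right of }a)=z_a-z_{\bar a}\qquad\text{for every arc }a.
$$

A non-negative vector has a height function exactly when it is a circulation, and integer circulations have integer height functions; see [15]. Given integer heights, to *seal* an edge means to put on each of its arcs one plus the positive part of the corresponding height difference. A sealed edge has the correct net flow and belongs to the support. We also use the fact that the *bonds* of $H$, its minimal non-empty cuts, are the cycles of the dual graph $H^*$.

The next lemma confines the heights of a random circulation to a bounded range around their mean. We stack many independent copies and follow one rank of the stack from face to face. The reduction of fluctuations under sorting is the effect seen in Harris's model of colliding particles [13].

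**Lemma 11.** *For $0<\eta<1$ there is an integer $M=M(\eta)$ with the following property. Let $x$ be the mean of a random integer circulation in $H$ that connects a set $S$, and let $\phi_x$ be a height function for $x$. Then there is a random integer circulation $z$ that connects $S$, has a height function $\lfloor\phi_x\rfloor+\psi$ with $\psi$ taking values in $\{-M,\dots,M\}$, and satisfies*

$$
\mathbb E z_a\le x_a+\eta(1+x_e)\qquad\text{for every arc $a$ of every edge $e$.}
$$

*Proof.* We use integer parameters $\Delta$ and $D$, chosen below. Give the dual of edge $e$ length $x_e$. By the planar decomposition theorem of Klein, Plotkin and Rao [17], there is a random partition of the faces into *clusters* with two properties. Faces in the same cluster are at distance at most $D$ in $H^*$. The two faces of $e$ are separated with probability at most $C_0x_e/D$, where $C_0$ is an absolute constant. Condition on this partition.

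*Construction.* Treat each cluster separately, and fix a face $f_0$ in it. For a large $m$, draw independent copies $z^1,\dots,z^m$ of the given circulation, and independent uniform integers $u_1,\dots,u_m\in\{1,\dots,m\Delta\}$. Let $\phi^j$ be the height function of $z^j$ with $\phi^j(f_0)=u_j$.

At each face $f$, sort the indices by $\phi^j(f)$, breaking ties by index. Draw one uniform rank $k\in\{1,\dots,m\}$ for the cluster, and let $j(f)$ be the index of rank $k$ at $f$. Set

$$
\phi(f)=\phi^{j(f)}(f)-\phi^{j(f_0)}(f_0)+\lfloor\phi_x(f_0)\rfloor,\qquad
\psi(f)=\phi(f)-\lfloor\phi_x(f)\rfloor.
$$

If the two faces of an edge are in the same cluster and have the same index $j$, copy $z^j$ on that edge. Seal all other edges. This gives an integer circulation $z$ with height function $\phi$.

*Edges within a cluster.* Fix such an edge $e$, and let $J$ be the set of indices whose ranks at its two faces differ. The set $J$ occupies the same set of ranks at both faces. Matching two lists in sorted order minimizes the sum of the positive parts of the differences. Hence the sum of $z_a$ over all $m$ choices of $k$ is at most $\sum_jz^j_a+|J|$.

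An index in $J$ changes order with some other index. Given $z^j$, $z^{j'}$ and $u_{j'}$, the indices $j$ and $j'$ change order for at most $z^j_e+z^{j'}_e$ values of $u_j$. Thus $\mathbb E|J|\le m^2\cdot2x_e/(m\Delta)$, and

$$
\mathbb Ez_a\le x_a+2x_e/\Delta.\tag{5}
$$

*Heights.* Fix a face $f$ of the cluster, and put

$$
h_j=\phi^j(f)-u_j-\phi_x(f)+\phi_x(f_0).
$$

This variable depends only on $z^j$. Summing along a dual path of length at most $D$ gives $\mathbb Eh_j=0$ and $\mathbb E|h_j|\le2D$. Also $|h_j|\le h^*$ for some $h^*$ independent of $m$.

Up to an error of less than 1, $\psi(f)$ is the $k$-th smallest of the numbers $u_j+h_j$ minus the $k$-th smallest of the numbers $u_j$. The average over $k$ of the absolute value of this difference equals

$$
\frac1m\int_{\mathbb R}\Big|\sum_jX_j(s)\Big|\,ds,\qquad\text{where }X_j(s)=\mathbf 1[u_j\le s]-\mathbf 1[u_j+h_j\le s].\tag{6}
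$$

For each $s$, the $X_j(s)$ are independent, with $\mathbb E|X_j|=\mathbb EX_j^2\le(2D+1)/(m\Delta)$. If $h^*\le s\le m\Delta-h^*$, then also

$$
|\mathbb EX_j|=\frac{\big|\mathbb E(\lfloor s\rfloor-\lfloor s-h_j\rfloor)\big|}{m\Delta}\le\frac1{m\Delta}.
$$

For these $s$, the integrand has mean at most $1/\Delta+\sqrt{(2D+1)/\Delta}$. Elsewhere it has mean at most $(2D+1)/\Delta$ and vanishes outside a set of length $4h^*$, so that part contributes $O(1/m)$ to the mean of (6). For large $m$ we obtain

$$
\mathbb E|\psi(f)|\le A:=3+\sqrt{(2D+1)\Delta}.\tag{7}
$$

*Edges between clusters.* By (7), such an edge has $\mathbb Ez_a\le x_a+2+2A$. Combining this with (5) and averaging over the partition, every arc satisfies

$$
\mathbb Ez_a\le x_a+\Big(\frac2\Delta+\frac{C_0(2+2A)}{D}\Big)x_e.
$$

Choose $\Delta\ge6/\eta$. Since $A=O(\sqrt{D\Delta})$, we can then choose $D$ so that the coefficient of $x_e$ is at most $2\eta/3$.

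*Truncation.* Let $M=\lceil12A/\eta\rceil$. Truncate $\psi$ to $[-M,M]$, and seal each edge incident with a face whose height changed. By (7), this affects a given edge with probability at most $2A/M$. The new difference of $\psi$ across the edge lies between zero and the old difference. Hence $z_a$ increases by at most $x_a+2$, and the expected increase is at most $\eta(1+x_e)/3$. This proves the bound on the mean.

*Connectivity.* Suppose the final circulation vanishes on a bond that separates two vertices of $S$. No edge of this bond is sealed. The bond is a dual cycle, so all its faces lie in one cluster and have the same index $j$. Then $z^j$ vanishes on the bond, contradicting that $z^j$ connects $S$. □

### 3.3 Sparse Reweighting

With bounded heights, a tour becomes an assignment of values to faces. We show that the optimum of such an assignment problem is nearly preserved when the objective is concentrated on a few random edges. Romero, Wrochna and Živný [22] approximate constraint problems of bounded treedepth by instances of bounded size. We follow that idea, but also need variables from an arbitrarily large domain to express connectivity.

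Let $K=(V,E)$ be a multigraph, possibly with loops. Let $\Psi$ be a set of size $q$, and give each edge a label $\theta_e$ in a finite vector space $\Theta$ over $\mathbb F_2$. A *configuration* consists of maps $\psi:V\to\Psi$ and $\omega:V\to\Theta$ and a set $Z\subseteq E$ such that

$$
\omega(f)+\omega(f')=\theta_e\qquad\text{for all }e=ff'\in Z.\tag{8}
$$

Each edge has a cost $\gamma_e\in[0,W_e]$ that depends only on the values of $\psi$ at its ends and on whether $e\in Z$. For $\alpha\in\mathbb R_+^E$, let $\Gamma(\alpha)$ be the minimum of $\sum_e\alpha_e\gamma_e$ over all configurations.

The graph without vertices has *treedepth* zero. A graph has treedepth at most $h$ if each component has a vertex whose deletion leaves that component with treedepth at most $h-1$.

**Lemma 12.** *For all $q$, $h$ and $\zeta>0$ there is $d_0$, independent of $\Theta$, with the following property. If $K$ has treedepth at most $h$, there is a random $\alpha\ge0$ with at most $d_0$ non-zero entries such that $\mathbb E\alpha\le\mathbf 1$ and*

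$$
\mathbb E\,\Gamma(\alpha)\ge\Gamma(\mathbf 1)-\zeta W(E).
$$

*Proof.* We prove a stronger statement by induction on $h$. Let $X\subseteq V$ with $|X|\le p$, and suppose $K-X$ has treedepth at most $h$. For an assignment $\sigma$ of $(\psi,\omega)$ on $X$, let $\Gamma_\sigma$ be the minimum over configurations extending $\sigma$. We construct $\alpha$, with $\mathbb E\alpha\le\mathbf 1$ and support bounded in terms of $q,h,p,\zeta$, such that

$$
\mathbb E\max_\sigma\big(\Gamma_\sigma(\mathbf 1)-\Gamma_\sigma(\alpha)\big)\le\zeta W(E).\tag{9}
$$

The lemma is the case $X=\varnothing$.

Divide $E$ into *parts*. An edge with both ends in $X$ is a part, and the edges incident with a component of $K-X$ form a part. Then $\Gamma_\sigma$ is the sum of the corresponding minima $\Gamma^B_\sigma$ over the parts $B$.

For a part of the first kind, put $\alpha^B=1$. If $h=0$, there are no other parts. For a part of the second kind, add to $X$ a vertex whose deletion leaves the component with treedepth at most $h-1$. Induction with error $\zeta/2$ gives a random vector $\alpha^B$. Its guarantee persists when we minimize over the values at the added vertex. Let $d'$ bound the support sizes of all the $\alpha^B$.

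Condition on these vectors. Put $W'_B=\sum_{e\in B}\alpha^B_eW_e$ and $W'=\sum_BW'_B$. If $W'=0$, take $\alpha=0$. Otherwise draw parts $B_1,\dots,B_m$ independently with probabilities $W'_B/W'$, and set

$$
\alpha=\frac{W'}m\sum_{i=1}^m\frac{\alpha^{B_i}}{W'_{B_i}},\qquad
u_\sigma(B)=\frac{\Gamma^B_\sigma(\alpha^B)}{W'_B}\in[0,1].
$$

The vector $\alpha$ has at most $md'$ non-zero entries, and its conditional mean is at most $\sum_B\alpha^B$. Moreover,

$$
\Gamma_\sigma(\alpha)=\frac{W'}m\sum_iu_\sigma(B_i),\qquad
\sum_B\Gamma^B_\sigma(\alpha^B)=W'\,\mathbb Eu_\sigma(B_1).
$$

We count the restrictions of the functions $u_\sigma$ to any $m$ parts. In computing $\Gamma^B_\sigma(\alpha^B)$, we may take $Z$ inside the support of $\alpha^B$. The values of $\omega$ on $X$ extend to a solution of (8) exactly when every cycle in $Z$ has label sum zero and every path in $Z$ between $f,f'\in X$ has label sum $\omega(f)+\omega(f')$. The $m$ parts provide at most $m2^{d'}$ path sums. For each pair $f,f'$, it matters only which of these values, if any, equals $\omega(f)+\omega(f')$. The number of restrictions is therefore at most

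$$
\Lambda=q^p(m2^{d'}+1)^{p^2}.
$$

For a class of $[0,1]$-valued functions with at most $\Lambda$ restrictions to any $m$ points, the standard symmetrization bound [5, Section 3] states that

$$
\mathbb E\max_\sigma\Big(\mathbb Eu_\sigma(B_1)-\frac1m\sum_iu_\sigma(B_i)\Big)\le2\sqrt{\frac{2\ln\Lambda}{m}}.
$$

Choose $m$ so that the right side is at most $\zeta/2$. Since $\mathbb EW'\le W(E)$, the errors of the two stages add up to (9). □

### 3.4 Rounding

The last two lemmas give a rounding result that needs no assumption on asymmetry. Write $\bar g_e=g_a+g_{\bar a}$ for the cost of a round trip on $e$.

**Proposition 13.** *For $0<\eta<1$ there is $d=d(\eta)$ with the following property. Let $H=(V,E)$ be a planar network with a non-empty terminal set $T$. Suppose that, for every $S\subseteq T$ with $|S|\le d$, the vector $x$ is the mean of a random integer circulation connecting $S$. Then some integer circulation connects $T$ and has cost at most*

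$$
g(x)+\eta\sum_{e\in E}(2+x_e)\,\bar g_e.
$$

*Proof.* Fix an embedding and a height function $\phi_x$, and take $M=M(\eta)$ from Lemma 11. We define a configuration problem on $H^*$ with $\Psi=\{-M,\dots,M\}$ and $\Theta=\mathbb F_2^T$.

Fix $v_0\in T$ and a path from $v_0$ to each $v\in T$. Let $\theta_e(v)=1$ exactly when $e$ lies on the path to $v$. The label sum of a bond has coordinate $v$ equal to 1 exactly when the bond separates $v$ from $v_0$. Thus (8) is solvable if and only if $T$ lies in one component of $H-Z$.

The heights $\lfloor\phi_x\rfloor+\psi$ prescribe a net flow on each edge $e$. Let $\kappa_e$ be the least cost of non-negative integer flows on its two arcs with that net flow, where both may be zero only if $e\in Z$. Let $\kappa_e^{\min}$ be the least value of $\kappa_e$ over all its arguments, and put $\gamma_e=\kappa_e-\kappa_e^{\min}$. The net flow ranges over an interval of length at most $4M$, so we may take $W_e=(4M+1)\bar g_e$. An optimal configuration gives an integer circulation that connects $T$ and costs

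$$
\Gamma(\mathbf 1)+\sum_e\kappa_e^{\min}.\tag{10}
$$

Put $\zeta=\eta/(8M+2)$. By a theorem of Dvořák and Sereni [10, Corollary 32], every planar graph has a random vertex set that contains each vertex with probability at most $\zeta/2$, and whose deletion leaves treedepth bounded in terms of $\zeta$. Taking the edges incident with a suitable outcome gives $F\subseteq E$ such that $W(F)\le\zeta W(E)$ and $H^*-F$ has bounded treedepth.

Setting the multipliers on $F$ to zero decreases $\Gamma(\mathbf 1)$ by at most $W(F)$. It leaves the configuration problem on $H^*-F$, since the edges of $F$ can then be omitted from $Z$. Lemma 12 now gives a random $\alpha$ with at most $d_0$ non-zero entries and $\mathbb E\alpha\le\mathbf 1$, such that

$$
\Gamma(\mathbf 1)\le\mathbb E\,\Gamma(\alpha)+2\zeta W(E)=\mathbb E\,\Gamma(\alpha)+\eta\,\bar g(E).\tag{11}
$$

Set $d=d_0+1$, which depends only on $\eta$.

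Fix an outcome $\alpha$, with support $E_0$. The graph $H-E_0$ has at most $d$ components. Let $S$ contain one terminal from each component that has one. Apply Lemma 11 to obtain a random $z$ connecting $S$, together with its $\psi$. Let $Z$ consist of the edges of $E_0$ that $z$ does not use. Then $T$ lies in one component of $H-Z$, so $\psi$ and $Z$ belong to a configuration. On each edge of $E_0$, its cost $\kappa_e$ is at most the cost of $z$ on that edge. Averaging over $z$,

$$
\Gamma(\alpha)\le\sum_e\alpha_eb_e,\qquad\text{where }b_e=g_ax_a+g_{\bar a}x_{\bar a}+\eta(1+x_e)\bar g_e-\kappa_e^{\min}.
$$

The numbers $b_e$ do not depend on $\alpha$. They are non-negative, because $z$ costs at least $\kappa_e^{\min}$ on every edge. Hence $\mathbb E\,\Gamma(\alpha)\le\sum_eb_e$. Substituting this into (11) and then (10) proves the proposition. □

*Proof of Theorem 8.* Let $0<\delta,\eta<1$. Take $H$ and $L=L(\beta,\delta)$ from Proposition 10, $d=d(\eta)$ from Proposition 13, and $\xi$ from Lemma 6.

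Route each ordered pair of cities along a fixed shortest path in $H$. This linear map sends an integer circulation connecting a set of cities to an integer circulation connecting their locations. The image $x$ of $\xi$ therefore satisfies the hypothesis of Proposition 13, and $g(x)\le(1+\delta)Q_{t,d}$. Bounded asymmetry gives

$$
\sum_ex_e\bar g_e\le(1+\beta)g(x),\qquad \bar g(E(H))\le(1+\beta)L\cdot\mathrm{OPT}.
$$

An integer circulation connecting $T$ contains a closed walk through $T$, which can be shortcut to a tour. Proposition 13 thus yields

$$
\mathrm{OPT}\le(1+\delta)\big(1+(1+\beta)\eta\big)Q_{t,d}+2(1+\beta)L\eta\cdot\mathrm{OPT}.
$$

Choose $\delta=\min\{\varepsilon,1\}/2$, and then choose $\eta$ small enough in terms of $\beta$, $\varepsilon$ and $L$. Rearranging gives $\mathrm{OPT}\le(1+\varepsilon)Q_{t,d}$. The other inequality is part of Theorem 2. □

Table 1 compares the bounds.

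| Bound | Running time, arbitrary costs | Worst-case ratio, $\beta$-planar costs |
|---|---|---|
| $\mathrm{HK}=P_0$ | $n^{O(1)}$ | at least $4/3$ |
| $P_t$ | $n^{O(t+1)}$ in [24]; $2^{O(t)}n^{O(1)}$ here | at least $4/3$ |
| $Q_{t,d}$ | $2^{O(t)}n^{O(d+1)}$ | at most $1+\varepsilon$ if $d\ge d(\beta,\varepsilon)$ |

Table 1: Toll bounds. Running times omit a polynomial factor in the encoding length of the costs.

## 4 Conclusions

The toll bounds of [24] remain polynomial up to logarithmic $t$. Splitting the costs among local tolls extends them to a family whose ratio tends to 1 on planar networks with bounded asymmetry. Two questions remain open here.

The first concerns the size of $d(\beta,\varepsilon)$. The recursion in Lemma 12 makes it far too large for computation, and we do not know whether a polynomial in $\beta/\varepsilon$ suffices.

The second is whether $d$ can be chosen independently of $\beta$, which would cover all planar digraphs. Our proof uses bounded asymmetry to build the light subnetwork and to pay for sealed edges. Removing it would require a way to restore connectivity without traveling against an arc.

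## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42:844–856, 1995.

[2] I. Althöfer, G. Das, D. Dobkin, D. Joseph, and J. Soares. On sparse spanners of weighted graphs. *Discrete & Computational Geometry*, 9:81–100, 1993.

[3] D. Applegate, R. Bixby, V. Chvátal, and W. Cook. TSP cuts which do not conform to the template paradigm. In *Computational Combinatorial Optimization*. Springer, 2001.

[4] R. Bellman. Dynamic programming treatment of the travelling salesman problem. *Journal of the ACM*, 9:61–63, 1962.

[5] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375, 2005.

[6] R. Carr. Separation algorithms for classes of STSP inequalities arising from a new STSP relaxation. *Mathematics of Operations Research*, 29:80–91, 2004.

[7] T.M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20:359–373, 1998.

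[8] M. Charikar, M.X. Goemans, and H. Karloff. On the integrality ratio for the asymmetric traveling salesman problem. *Mathematics of Operations Research*, 31:245–252, 2006.

[9] N. Christofides, A. Mingozzi, and P. Toth. State space relaxation procedures for the computation of bounds to routing problems. *Networks*, 11:145–164, 1981.

[10] Z. Dvořák and J.-S. Sereni. On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, 27(4), 2020. Numbering as in arXiv:1907.12634.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] M. Hajiaghayi and C. Yun. A common improved bound for asymmetric TSP and path TSP. arXiv:2611.18498, 2026.

[13] T.E. Harris. Diffusion with "collisions" between particles. *Journal of Applied Probability*, 2:323–338, 1965.

[14] M. Held and R.M. Karp. A dynamic programming approach to sequencing problems. *Journal of the Society for Industrial and Applied Mathematics*, 10:196–210, 1962.

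[15] S. Khuller, J. Naor, and P. Klein. The lattice structure of flow in planar graphs. *SIAM Journal on Discrete Mathematics*, 6:477–490, 1993.

[16] P.N. Klein. A subset spanner for planar graphs, with application to subset TSP. In *Proceedings of STOC*, 2006.

[17] P. Klein, S.A. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In *Proceedings of STOC*, 1993.

[18] J.C. Martínez Mori and S. Samaranayake. Bounded asymmetry in road networks. *Scientific Reports*, 9, 2019.

[19] S. Oveis Gharan and A. Saberi. The asymmetric traveling salesman problem on graphs with bounded genus. In *Proceedings of SODA*, 2011.

[20] W. Pegden and A. Sevekari. Comb inequalities for typical Euclidean TSP instances. arXiv:2012.00292, 2020.

[21] F. Pommerening, M. Helmert, G. Röger, and J. Seipp. From non-negative to general operator cost partitioning. In *Proceedings of AAAI*, 2015.

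[22] M. Romero, M. Wrochna, and S. Živný. Pliability and approximating Max-CSPs. *Journal of the ACM*, 70, 2023.

[23] O. Svensson, J. Tarnawski, and L.A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67, 2020.

[24] A. Toriello. Optimal toll design: a lower bound framework for the asymmetric traveling salesman problem. *Mathematical Programming*, 144:247–264, 2014. Numbering as in the manuscript of December 24, 2012.

[25] A. Toriello. Equivalence of an approximate linear programming bound with the Held-Karp bound for the traveling salesman problem. Optimization Online, 2013.

[26] V. Traub and J. Vygen. *Approximation Algorithms for Traveling Salesman Problems*. Cambridge University Press, 2025.

[27] J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.
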